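# Second Order Optimality Conditions and the Smoothness of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the necessary optimality conditions which use only the first and second derivatives of a nonlinear program at a point. We prove that the strongest such condition depends on the smoothness of the data. Without constraint qualifications it becomes strictly stronger from $C^s$ to $C^{s'}$ whenever $2\le s<s'$ and $s'\ge 3$, and again from $C^\infty$ to analytic data. When the gradients of the equality constraints are linearly independent, we determine it for every class. It is the classical condition for $s<3$. It changes at every exponent between 3 and 4, even under the Mangasarian–Fromovitz qualification, and it is constant from $C^4$ on.

**Key words.** Optimality conditions, second order conditions, Hölder classes, analytic data.

## 1 Introduction

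Refining the approach of Penot [14], Cambini and Martein [7] obtained necessary and sufficient second order conditions on an arbitrary feasible set. Their device is to keep only the component of a second order variation along the gradient of the objective. For sets given by equations and inequalities, the classical result is the multiplier rule of Levitin, Milyutin and Osmolovskii [12] and Ben-Tal [4]. Degenerate equations were treated by Avakov [2], Arutyunov [1] and Gfrerer [10]; see [3] for recent developments.

A common aim of this work is to say everything that first and second derivatives can say about local optimality. Results showing that certain conditions are best possible were given by Gfrerer [9], which is the closest earlier work. For $C^2$ data with regular equality constraints the classical rule does reach this aim.

Most problems are much smoother than $C^2$. One might expect the existence of further derivatives to matter only for conditions in which those derivatives appear. We prove that this is false.

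- For $C^3$ problems with regular equality constraints there is a new multiplier rule involving only first and second derivatives (Theorem 2). It uses the components of the second order variation which the projection of [7] discards.
- Analytic problems obey a second order condition which $C^\infty$ problems can violate (Theorem 3 and Example 2).
- If $2\le s<s'$ and $s'\ge3$, some second order necessary condition holds for all $C^{s'}$ problems and fails for a $C^s$ problem (Theorem 5). The number of variables in the example depends on $s$ and $s'$.
- With regular equality constraints, the exponents at which a change occurs are exactly the rational numbers in $[3,4)$. All of them occur under the Mangasarian–Fromovitz qualification, and none occurs when the normalized multiplier is unique (Theorems 6–8).

Some of the tools are classical. Third order variations are used as in [11], and degenerate equations are handled by Lyapunov–Schmidt reduction. The parity argument of Lemma 1 is modelled on examples of semialgebraic sets which no polynomial separates [13, 5]. Topological obstructions to removing zeros by continuous perturbations are studied in [8]. The obstructions found here are different, since they disappear when the perturbation is allowed to be less smooth.

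## 2 Statement of the problem

We study the program
$$P:\quad \max g_0(x),\qquad x\in S=\{x\in\mathbb R^n:\ g_1(x)\ge0,\dots,g_p(x)\ge0,\ h(x)=0\},$$
where $h$ takes values in $\mathbb R^m$. The point under examination is the origin. Inactive constraints are deleted, and all the functions, including $g_0$, vanish at $0$. Unless stated otherwise, the index $i$ runs over $0,\dots,p$. The transpose of a vector $d$ is $d'$.

For real $s\ge2$, $C^s$ is the usual class if $s$ is an integer and the Hölder class $C^{\lfloor s\rfloor,\,s-\lfloor s\rfloor}$ otherwise. We also allow $s=\infty$ and $s=\omega$ (analytic data), with $\infty<\omega$. We use two standard facts.

- For finite $s$, a $C^s$ function differs from its Taylor polynomial of degree $\lfloor s\rfloor$ by $O(|x|^s)$, and by $o(|x|^s)$ if $s$ is an integer.
- A function which is smooth outside $0$ and positively homogeneous of degree $\sigma>2$ has zero first and second derivatives at $0$. It is $C^s$ for $s<\sigma$, and also for $s=\sigma$ if $\sigma$ is not an integer.

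**Definition 1**

The *jet* $J$ of $P$ is the list of its second order Taylor polynomials
$$\hat g_i(x)=\ell_i(x)+q_i(x),\qquad \hat h(x)=Ax+B(x),$$
with $\ell_i,A$ linear and $q_i,B$ homogeneous quadratic. Any problem with jet $J$ is a *realization* of $J$. We denote by $\mathcal N_s$ the set of jets, of all sizes $n,p,m$, which have a $C^s$ realization for which $0$ is a local maximizer. The *critical exponent* of $J\in\mathcal N_2$ is the supremum of the real numbers $s$ with $J\in\mathcal N_s$.

A property of first and second derivatives is a necessary optimality condition for $C^s$ problems exactly when it holds on $\mathcal N_s$. Hence "$J\in\mathcal N_s$" is the strongest second order necessary condition for this class. Clearly $\mathcal N_{s'}\subset\mathcal N_s$ for $s<s'$, and our question is when the inclusion is proper.

We call $J$ *regular* if $A$ is onto; this includes the case $m=0$. The Mangasarian–Fromovitz constraint qualification (MFCQ) requires in addition a vector $d$ with $Ad=0$ and $\ell_i(d)>0$ for $i\ge1$. For a regular jet put
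$$\mathcal C=\{d: Ad=0,\ \ell_i(d)\ge0\ \text{for all } i\},$$
$$\Lambda=\Big\{\lambda\ge0:\ \sum\lambda_i=1,\ \sum\lambda_i\ell_i+\mu A=0\ \text{for some }\mu\Big\}.$$
The row vector $\mu$ is a linear function of $\lambda\in\Lambda$. Let $H_\lambda$ be the Hessian at $0$ of $\sum\lambda_ig_i+\mu h$, and let
$$q_\lambda(d)=\tfrac12d'H_\lambda d=\sum\lambda_iq_i(d)+\mu B(d).$$
The classical condition is the following [12, 4, 6].

**Theorem 1**

If $J\in\mathcal N_2$ is regular, then

(C) for every $d\in\mathcal C$ there is $\lambda\in\Lambda$ with $q_\lambda(d)\le0$.

**Example 1**

In the variables $x=(t,y,v)$ consider the jet
$$\hat g_0=v,\qquad \hat g_1=ty-v,\qquad \hat g_2=t^2+y-v,\qquad \hat g_3=t^2-y-v.$$
It satisfies MFCQ. Replace $\hat g_1$ by $ty-v-|t|^3$. A feasible point with $v\ge0$ then has $|y|\le t^2$, so $v\le ty-|t|^3\le0$. Thus the jet lies in $\mathcal N_s$ for every $s<3$, and (C) holds.

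For any $C^2$ realization, a feasible point with $g_0(x)>0$ has $y=O(|x|^2)$, and hence $g_0(x)=o(|x|^2)$. The proof of [7, Theorem 3] needs only this estimate. Therefore every realization also satisfies the necessary conditions of Cambini and Martein.

Nevertheless, we shall see that the origin is not a local maximizer of any $C^3$ realization.

We use duality and strict complementarity for linear programs [15] and Hoffman's error bound [6] without further reference.

## 3 New second order optimality conditions

Let $J$ be regular. Call $d$ a *two-sided degenerate direction* if $Ad=0$, $\ell_i(d)=0$ for all $i$, and $\min_{\lambda\in\Lambda}q_\lambda(d)=0$. For such a direction put
$$\Lambda(d)=\{\lambda\in\Lambda: q_\lambda(d)=0\},$$
$$W(d)=\{w: Aw+B(d)=0,\ \ell_i(w)+q_i(d)\ge0\ \text{for all }i\}.$$

**Theorem 2**

Let $J\in\mathcal N_3$ be regular and let $d$ be a two-sided degenerate direction. Then:

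(a) there is a linear function $\gamma$ of $\lambda$ such that, for every $w\in W(d)$, some $\lambda\in\Lambda(d)$ satisfies $d'H_\lambda w=\gamma(\lambda)$;

(b) if $\Lambda(d)=\{\lambda\}$, then $d'H_\lambda$ is a linear combination of the rows of $A$ and of those $\ell_i$ for which $\lambda_i>0$.

*Proof.*

(a) Take a $C^3$ realization with a local maximizer at $0$, and put
$$\gamma(\lambda)=-\tfrac16\Big(\sum\lambda_ig_i+\mu h\Big)'''(0)(d,d,d).$$
Fix $w\in W(d)$ and let $I$ be the set of indices with $\ell_i(w)+q_i(d)=0$. Since $q_\lambda(d)=\sum\lambda_i(\ell_i(w)+q_i(d))$, the set $\Lambda(d)$ consists of the elements of $\Lambda$ supported in $I$.

Along the curve $x(r)=rd+r^2w+r^3z$, with $r$ of either sign,
$$g_i(x(r))=r^3(\ell_i(z)+\beta_i)+o(r^3)\quad(i\in I),\qquad h(x(r))=r^3(Az+\beta)+o(r^3).$$
Here $\beta_i$ and $\beta$ do not depend on $z$, and
$$\sum_{i\in I}\lambda_i\beta_i+\mu\beta=d'H_\lambda w-\gamma(\lambda)\qquad\text{for }\lambda\in\Lambda(d).$$
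If this expression has no zero on the compact convex set $\Lambda(d)$, it has a constant sign $\epsilon=\pm1$ there. By duality there is $z$ with $Az+\beta=0$ and $\epsilon(\ell_i(z)+\beta_i)>0$ for $i\in I$.

Since $A$ is onto, a correction of $x(r)$ of size $o(r^3)$ gives $h=0$. For small $r$ with $\epsilon r>0$, all the $g_i$ are positive at the corrected point. This contradicts optimality.

(b) The linear program
$$\max\{\eta: Aw+B(d)=0,\ \ell_i(w)+q_i(d)\ge\eta\ \text{for all } i\}$$
has value $0$ and the unique dual solution $\lambda$. By strict complementarity, some $\bar w\in W(d)$ satisfies $\ell_i(\bar w)+q_i(d)>0$ whenever $\lambda_i=0$. Thus $\bar w+e\in W(d)$ for every small $e$ annihilated by $A$ and by the $\ell_i$ with $\lambda_i>0$. By (a), $d'H_\lambda e=0$ for all these $e$. ♦

**Remark 1**

In Example 1 take $d=(1,0,0)$. Then $\Lambda(d)=\{(\frac12,\frac12,0,0)\}$, and $d'H_\lambda=(0,\frac12,0)$ is not a multiple of $(0,0,1)$. So the jet is not in $\mathcal N_3$.

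Under MFCQ, $2W(d)$ is the part of Penot's second order tangent set on which his inequality is an equality. Projection on the gradient of the objective collapses it to a point. Theorem 2 uses the shape of this set before projection.

The next conditions concern degenerate equations. Let $Y=-Y$ be a connected real analytic submanifold of a Euclidean space. Let $M_y=M_{-y}$ be a line through the origin of $\mathbb R^m$ which depends continuously on $y\in Y$.

**Definition 2**

A *half-turn* is a path in $Y$ from a point $y$ to $-y$. Carry a unit vector of $M_y$ continuously along the path, keeping it in the lines $M$. The *sign* of the half-turn is $+1$ if the vector returns to itself, and $-1$ if it returns to its opposite.

**Lemma 1**

Let $G=-G$ be open in $Y$. Let $\Phi_0,\dots,\Phi_N:Y\to\mathbb R^m$ be analytic maps, not all identically zero, with $\Phi_j(-y)=(-1)^j\Phi_j(y)$. Suppose that for every compact $E\subset G$ there are continuous maps $\Phi(\cdot,\rho)$ on $E$, defined for small $\rho>0$, such that
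$$0\ne\Phi(y,\rho)\in M_y,\qquad \Phi(y,\rho)=\sum_{j=0}^N\rho^j\Phi_j(y)+o(\rho^N)\qquad(y\in E).$$
Then all half-turns in $G$ have the same sign.

*Proof.*

Let $j$ be the least index with $\Phi_j\not\equiv0$. Take a half-turn $\Gamma$ in $G$ starting at $y_0$, and a compact connected neighbourhood $U\subset G$ of $y_0$. Put $E=U\cup\Gamma\cup(-U)$.

The vector $\Phi/|\Phi|$ is continuous along $\Gamma$, so $\Phi(y_0,\rho)\cdot\Phi(-y_0,\rho)$ has the sign of $\Gamma$. For $y\in U$ the vectors $\Phi(y,\rho)$ and $\Phi(-y,\rho)$ are nonzero and lie on the same line. Hence their scalar product has that sign throughout $U$.

By analyticity and the connectedness of $Y$, some $y\in U$ has $\Phi_j(y)\neq0$. At this point
$$\Phi(y,\rho)\cdot\Phi(-y,\rho)=(-1)^j|\Phi_j(y)|^2\rho^{2j}+o(\rho^{2j}).$$
So the sign of $\Gamma$ is $(-1)^j$, which does not depend on $\Gamma$. ♦

**Theorem 3**

Let $J\in\mathcal N_\omega$, with $A=0$ and all $\ell_i=0$. Let $Y=-Y$ be a connected analytic manifold contained in $B^{-1}(0)$ on which $B'(d)$ has rank $m-1$. Put $M_d=(\operatorname{Im}B'(d))^\perp$. Then all half-turns in
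$$G=\{d\in Y: q_i(d)>0\ \text{for all } i\}$$
have the same sign.

*Proof.*

Take an analytic realization with a local maximizer at $0$. The map $h_r(x)=h(rx)/r^2$, with $h_0=B$, is analytic in $(r,x)$ and satisfies $h_{-r}(-x)=h_r(x)$.

Let $\Pi_d$ be the orthogonal projection on $\operatorname{Im}B'(d)$. By the implicit function theorem, the equation
$$\Pi_dh_r(d+\xi)=0,\qquad \xi\in(\ker B'(d))^\perp,$$
has a unique small solution $\xi(d,r)$, which is analytic near $Y\times\{0\}$. Put $\Phi(d,r)=h_r(d+\xi(d,r))\in M_d$. Uniqueness gives $\Phi(-d,-r)=\Phi(d,r)$, so the Taylor coefficients of $\Phi$ in $r$ have the parities required in Lemma 1.

For $d$ in a compact subset of $G$ and small $r>0$, all the $g_i$ are positive at $r(d+\xi(d,r))$. Optimality then gives $\Phi(d,r)\ne0$. In particular, if $G\ne\emptyset$, some Taylor coefficient is not identically zero. Lemma 1 applies. ♦

The elements of $M_d$ are multipliers of the kind used by Avakov [2]. Theorem 3 compares their behaviour on different components of the set of ascent directions. The following example shows that it fails for $C^\infty$ data.

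**Example 2**

Let $z=(a,b)\in\mathbb R^3\times\mathbb R^3$, and let $Q(z)=a\times b$ be the cross product. Consider the jet with equations $Q(z)=0$, objective
$$\varepsilon|z|^2-b_1^2-b_2^2, \tag{1}$$
and the eight constraints
$$\varepsilon|z|^2\pm a_ja_3\ge0,\qquad \varepsilon|z|^2\pm a_jb_3\ge0\qquad(j=1,2). \tag{2}$$

Let $\mathcal K$ be the cone on which the nine forms in (1), (2) are nonnegative. For $\varepsilon=0$ it is the union of the planes
$$P_1=\{a_1=a_2=b_1=b_2=0\},\qquad P_2=\{b=0,\ a_3=0\},$$
which meet only at $0$. The linear map
$$t(z)=(a_1+a_3)+\mathrm i\,(a_2+b_3)$$
is an isometry of each plane onto $\mathbb C$.

By compactness we can fix $\varepsilon>0$ so small that $t\ne0$ on $\mathcal K\setminus\{0\}$, and the unit vectors of $\mathcal K$ form two disjoint compact sets $K_1,K_2$ with
$$a_3^2+b_3^2\ge\tfrac12\ \text{on }K_1,\qquad |a|^2\ge\tfrac12\ \text{on }K_2.$$

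Choose a smooth map $\nu$ from the unit sphere to $\mathbb R^3$ with $\nu=e_3=(0,0,1)$ on $K_1$ and $\nu=a$ on $K_2$. Put $\zeta=a_3a+b_3b$ on $K_1$ and $\zeta=a$ on $K_2$. Then $|\zeta|\le1$, $\zeta\cdot Q=0$ and $\zeta\cdot\nu\ge\frac12$. Consequently
$$|Q(z)+\beta\,\nu(z/|z|)|\ge\beta/2\qquad(0\ne z\in\mathcal K,\ \beta\ge0). \tag{3}$$
With the equations $Q(z)+e^{-1/|z|^2}\nu(z/|z|)=0$, no feasible point has a positive objective. So the jet lies in $\mathcal N_\infty$.

The unit zeros of $Q$ form the analytic manifold $Z$ of the points $d=(\cos\varphi\,e,\ \sin\varphi\,e)$ with $|e|=1$. At such a point $\operatorname{Im}Q'(d)=e^\perp$, so $M_d=\mathbb Re$.

The unit circles of $P_1$ and $P_2$ lie in $Z$. They are joined in $Z$ by the arc $b=0$, $a=(\sin\varphi,0,\cos\varphi)$, $0\le\varphi\le\pi/2$, on which $t\neq0$. Let $Y$ be the component of $\{d\in Z:t(d)\ne0\}$ which contains both circles. Then $Y=-Y$.

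The nine forms are positive on both circles. Half of the first circle is a half-turn of sign $+1$, because $M_d=\mathbb Re_3$ there. Half of the second has sign $-1$, because $M_d=\mathbb Ra$ there. By Theorem 3 the jet is not in $\mathcal N_\omega$.

In Example 2 a flat perturbation is enough to make the origin optimal. We now add constraints which force the perturbation to have a prescribed size.

**Theorem 4**

Every rational number $\sigma>3$ with odd denominator is the critical exponent of a jet.

*Proof.*

Write $\sigma=2+N/k$ with $k$ odd and $N>k\ge1$. Keep the notation of Example 2, the objective (1) and the constraints (2). Add complex variables $u_1,\dots,u_N$, each counted as two real variables, and the four constraints
$$|t|^2\pm\operatorname{Re}u_k\ge0,\qquad |t|^2\pm\operatorname{Im}u_k\ge0, \tag{4}$$
where $t=t(z)$. The equations are
$$\hat h^0=Q(z)-\operatorname{Re}(\bar tu_N)\,e_3=0,\qquad \hat h^j=tu_{j+1}-u_1u_j=0\quad(1\le j<N).$$
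Call this jet $J$.

*1) $J\in\mathcal N_s$ for $s<\sigma$.* Add $K|z|^\sigma\nu(z/|z|)$ to $\hat h^0$. A feasible point with positive objective has $0\ne z\in\mathcal K$, so $t\neq0$. With $\theta=u_1/t$ we have $u_j=t\theta^j$, and (4) gives $|\theta|^k\le\sqrt2\,|t|$. Hence
$$|\bar tu_N|=|t|^2|\theta|^N\le C|z|^\sigma,$$
with $C$ independent of $K$. For $K>2C$ this contradicts (3).

In the rest of the proof, suppose that $0$ is a local maximizer of a $C^s$ realization, with $\sigma<s<\infty$. We shall contradict Lemma 1.

*2) Reduction of the equations.* Let $\tilde h$ be the Taylor polynomial of $h$ of degree $\lfloor s\rfloor$. Put
$$h_r(X)=h(rX)/r^2,\qquad \tilde h_r(X)=\tilde h(rX)/r^2.$$
As $r\to0$, both maps tend to $\hat h$ in $C^1$ on bounded sets, and $h_r-\tilde h_r=O(|r|^{s-2})$ there. Moreover $\tilde h_r(X)$ is a polynomial in $(r,X)$.

For $d\in Y$ let $\Pi_d$ be the orthogonal projection on $\operatorname{Im}Q'(d)$. For small $\theta\in\mathbb C$ consider the points
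$$X=(d+\xi,\ t(d)\theta,\ u_2,\dots,u_N),\qquad \xi\in(\ker Q'(d))^\perp,$$
and the system
$$\Pi_dh_r^0(X)=0,\qquad h^j_r(X)=0\quad(1\le j<N) \tag{5}$$
in the unknowns $\xi,u_2,\dots,u_N$. For $r=\theta=0$ it has the zero solution, with linearization
$$\big(Q'(d)\xi-\operatorname{Re}(\overline{t(d)}u_N)\Pi_de_3,\ \ t(d)u_2,\dots,t(d)u_N\big).$$
This linear map is invertible. Hence, uniformly for $d$ in compact subsets of $Y$ and for small $(\theta,r)$, system (5) has a unique small solution. It gives a point $X(d,\theta,r)$ which is continuous in $(d,\theta)$. Put
$$\Psi(d,\theta,r)=h^0_r(X(d,\theta,r))\in M_d.$$

The same construction with $\tilde h$ gives maps $\tilde X$ and $\tilde\Psi$, analytic near $Y\times\{0\}\times\{0\}$. By the uniform invertibility of the linearization,
$$X-\tilde X=O(|r|^{s-2}),\qquad \Psi-\tilde\Psi=O(|r|^{s-2}). \tag{6}$$
Since $\tilde h_{-r}(-X)=\tilde h_r(X)$, uniqueness gives
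$$\tilde X(-d,\theta,-r)=-\tilde X(d,\theta,r),\qquad \tilde\Psi(-d,\theta,-r)=\tilde\Psi(d,\theta,r). \tag{7}$$

For $r=0$, system (5) gives $u_j=u_1^j/t(d+\xi)^{j-1}$, and then $\xi=O(|\theta|^N)$. Therefore the components $\tilde u_j$ of $\tilde X$ and the map $\tilde\Psi$ satisfy
$$\tilde u_j(d,\theta,0)=t(d)\theta^j+O(|\theta|^{j+1}), \tag{8}$$
$$\tilde\Psi(d,\theta,0)=-|t(d)|^2\operatorname{Re}(\theta^N)\,(e_3-\Pi_de_3)+O(|\theta|^{N+1}). \tag{9}$$

*3) The expansion.* Set $r=\rho^k$ and $\theta=\rho\tau$, with $\tau\in\mathbb C$. Let $\Phi_j(d,\tau)$ be the coefficient of $\rho^j$ in $\tilde\Psi(d,\rho\tau,\rho^k)$. It is analytic on the connected manifold $Y\times\mathbb C$, and is a polynomial in $\tau,\bar\tau$. Since $k$ is odd, (7) gives
$$\Phi_j(-d,-\tau)=(-1)^j\Phi_j(d,\tau).$$

The terms of $\tilde\Psi$ which contain $r$ contribute to $\Phi_N$ only monomials of degree less than $N$ in $\tau,\bar\tau$. So the part of degree $N$ is given by (9). It is not zero for $d\in P_1$, where $\Pi_de_3=0$. Thus $\Phi_N\not\equiv0$.

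Since $k(s-2)>N$, (6) gives
$$\Psi(d,\rho\tau,\rho^k)=\sum_{j=0}^N\rho^j\Phi_j(d,\tau)+o(\rho^N).$$

*4) The inequalities.* Put $c(d)=\partial_r\tilde u_k(d,0,0)$. This function is analytic, and $c(-d)=c(d)$ by (7). By (6) and (8), the component $u_k$ of $X(d,\rho\tau,\rho^k)$ equals
$$r\,\big(t(d)\tau^k+c(d)\big)+o(r),$$
uniformly for $(d,\tau)$ in compact sets.

Let $G$ be the set of pairs $(d,\tau)\in Y\times\mathbb C$ such that the nine forms in (1), (2) are positive at $d$ and
$$|t(d)\tau^k+c(d)|<|t(d)|^2.$$
It is open, and $G=-G$ because $k$ is odd.

At the point $rX$, the functions which realize (4) have the values
$$r^2\Big(|t(d)|^2\pm\operatorname{Re}\big(t(d)\tau^k+c(d)\big)+o(1)\Big),$$
and the same with $\operatorname{Im}$. The other nine functions have the values $r^2(q_i(d)+o(1))$. So on a compact subset of $G$, for small $\rho>0$, all of them are positive. By optimality and (5),
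$$\Psi(d,\rho\tau,\rho^k)\ne0.$$
All the assumptions of Lemma 1 hold on $Y\times\mathbb C$, with the lines $M_{(d,\tau)}=M_d$.

*5) Two half-turns.* Parametrize the unit circle of $P_1$, or that of $P_2$, by $d(\varphi)$ with $t(d(\varphi))=e^{\mathrm i\varphi}$. Choose $\beta\in\mathbb C$ with $|\beta|<1$ outside the analytic curve $c(d(\varphi))$. Let $\tau(\varphi)$, $\varphi\in\mathbb R$, be a continuous solution of
$$\tau(\varphi)^k=e^{-\mathrm i\varphi}\big(\beta-c(d(\varphi))\big).$$
Then $(d(\varphi),\tau(\varphi))\in G$.

The right side never vanishes, and it changes sign when $\varphi$ increases by $\pi$. So $\tau(\varphi+\pi)/\tau(\varphi)$ is a constant whose $k$-th power is $-1$, and $\tau(k\pi)=-\tau(0)$. Also $d(k\pi)=-d(0)$.

Thus the interval $[0,k\pi]$ gives a half-turn in $G$. Its sign is $+1$ for $P_1$ and $(-1)^k=-1$ for $P_2$. This contradicts Lemma 1. ♦

We can now state the main result.

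**Theorem 5**

Let $s,s'\in[2,\infty]\cup\{\omega\}$, with $s<s'$ and $s'\ge3$. Then $\mathcal N_{s'}$ is a proper subset of $\mathcal N_s$. In particular,
$$\mathcal N_2\supsetneq\mathcal N_3\supsetneq\mathcal N_4\supsetneq\cdots\supsetneq\mathcal N_\infty\supsetneq\mathcal N_\omega.$$

*Proof.*

If $s<3$, use Example 1 and Remark 1. If $3\le s<\infty$, use Theorem 4 with $s<\sigma<s'$. If $s=\infty$, use Example 2. ♦

**Remark 2**

The scale stops at $\omega$: every jet in $\mathcal N_\omega$ has a polynomial realization with a local maximizer at $0$. Indeed, take an analytic one and subtract $|x|^4$ from $g_0$. The origin becomes an isolated zero of $|h|+\sum\max(0,-g_i)$. By Łojasiewicz's inequality, it remains isolated when the data are replaced by Taylor polynomials of high degree.

**Remark 3**

Finite critical exponents can be exponentially large in the number of variables. In Theorem 4 take $k=1$ and $N=2^l$ with $l\ge1$. Keep only $u_1,u_2,u_4,\dots,u_N$, with the equations $tu_{2j}=u_j^2$. The same proof gives the exponent $2^l+2$ in $2l+8$ variables.

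Theorem 5 makes no claim for $2\le s<s'<3$. We settle that range below for regular jets only.

## 4 Particular cases

In this section $J$ is regular. For a list $c=(c_0,\dots,c_p)$ of cubic forms put
$$F_c(r)=\max\Big\{\min_i\big(\hat g_i(x)+c_i(x)\big):\ \hat h(x)=0,\ |x|\le r\Big\}\ge0.$$
This function is semialgebraic in $(c,r)$ [5]. Hence, as $r\to0^+$, either $F_c$ vanishes identically, and we put $\alpha(c)=\infty$, or $F_c(r)\sim \kappa r^{\alpha(c)}$ with $\kappa>0$ and $\alpha(c)$ rational.

Only finitely many values $\alpha(c)$ occur. Indeed, the graph of $F_c$ lies in the zero set of a nonzero polynomial in two variables, of degree at most a number $D$ independent of $c$. Two of its monomials must have the same order along the graph. So a finite $\alpha(c)$ is a quotient of integers of absolute value at most $D$. We may therefore define
$$\alpha(J)=\max_c\alpha(c).$$

**Theorem 6**

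Let $J$ be regular.

(a) For $2\le s<3$, $J\in\mathcal N_s$ if and only if (C) holds.

(b) $J\in\mathcal N_3$ if and only if $\alpha(J)>3$. For $3<s\le4$, $J\in\mathcal N_s$ if and only if $\alpha(J)\ge s$.

(c) If $J\in\mathcal N_4$, then $0$ is a local maximizer of a polynomial realization of degree at most 4. In particular $J\in\mathcal N_\omega$.

Consequently, the critical exponent of a regular jet in $\mathcal N_2$ is either $\infty$ or a rational number in $[3,4)$.

*Proof.*

Suppose that $F_c(r)\le Kr^\beta$ for small $r$, where $\beta>2$. Then $0$ is a local maximizer of the realization
$$g_i=\hat g_i+c_i-(K+1)|x|^\beta,\qquad h=\hat h. \tag{10}$$

(a) Necessity is Theorem 1. Assume (C), and let $x$ be small, with $\hat h(x)=0$ and all $\hat g_i(x)\ge0$. Then $Ax=O(|x|^2)$ and $\ell_i(x)\ge-C|x|^2$. By Hoffman's bound there is $d\in\mathcal C$ with $|x-d|\le C|x|^2$. With $\lambda$ given by (C),
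$$\min_i\hat g_i(x)\le\sum\lambda_i\hat g_i(x)+\mu\hat h(x)=q_\lambda(x)\le q_\lambda(d)+C|x|^3\le C|x|^3.$$
The constants are uniform because $\Lambda$ is compact. Thus $\alpha(J)\ge\alpha(0)\ge3$, and (10) applies with $c=0$ and $\beta=3$.

(b) Sufficiency follows from (10), with $\beta=s$ if $s>3$, and with $\beta$ slightly larger than 3 if $s=3$.

Conversely, take a $C^s$ realization with a local maximizer at $0$, where $3<s\le4$. Let $g_{i,3}$ and $h_3$ be the cubic Taylor terms, and let $R$ be a right inverse of $A$. If $\hat h(x)=0$, then $h(x-Rh_3(x))=O(|x|^s)$. Since $A$ is onto, $h$ vanishes at a point
$$x^*=x-Rh_3(x)+O(|x|^s).$$
With $c_i=g_{i,3}-\ell_i\circ Rh_3$ we have
$$g_i(x^*)=\hat g_i(x)+c_i(x)+O(|x|^s).$$
Optimality gives $\min_ig_i(x^*)\le0$, so $\alpha(c)\ge s$. For $s=3$ the errors are $o(|x|^3)$, and the same argument gives $\alpha(c)>3$.

(c) By (b) we can use (10) with $\beta=4$.

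Finally, by (a)–(c) the critical exponent is $\alpha(J)$ if $3\le\alpha(J)<4$, and $\infty$ if $\alpha(J)\geq4$. ♦

The condition $\alpha(J)\ge4$ is a first order statement over the reals. For regular jets with rational coefficients, the strongest condition for smooth data can therefore be tested by the Tarski–Seidenberg procedure [5].

All the finite exponents permitted by Theorem 6 occur.

**Theorem 7**

Every rational number $\sigma\in[3,4)$ is the critical exponent of a jet which has a linear objective, has no equality constraints, and satisfies MFCQ.

*Proof.*

Write $\sigma=3+a/b$ with integers $0\le a<b$. Put $k=2a$ and $N=a+b$, so that $0\le k<N$ and
$$\sigma-2=\frac{2N}{2N-k}.$$
The variables are the real numbers $t,y,v$ and $u=(u_1,\dots,u_N)$. Write $u_0=t$ and $E_j=tu_{j+1}-u_1u_j$ for $1\le j<N$. Take
$$\hat g_0=Nv,\qquad \hat g_j=E_j-v\quad(1\le j<N),$$
$$\hat g_N=u_ky-u_N^2-\sum_{j<N}E_j-v,\qquad \hat g_\pm=t^2-|u|^2\pm y-v.$$
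MFCQ holds, with the direction in which $v$ decreases. Note that
$$\hat g_0+\hat g_1+\dots+\hat g_N=u_ky-u_N^2. \tag{11}$$

*1) The jet lies in $\mathcal N_s$ for $s<\sigma$.* Consider a point satisfying these constraints, with $v>0$ and $|t|\le1$. Then $t\neq0$, $|u|\le|t|$ and $|y|\le t^2$. Put $\delta=|u_k|\le1$ and $\theta=u_1/t$.

The numbers $E_j$, $u_N^2$ and $v$ all lie in $[0,\delta t^2]$; in particular $\delta>0$. By induction on $j$ we get $|u_j/t-\theta^j|\le N\delta$. It follows that $|\theta|^N\le(N+1)\delta^{1/2}$, and
$$\delta/|t|\le|\theta|^k+N\delta\le C\delta^{k/2N}.$$
Hence $\delta\le C|t|^{\sigma-2}$ and $v\le C|t|^\sigma$. So the origin is a local maximizer for the objective $Nv-K|t|^\sigma$ with $K$ large.

*2) The jet does not lie in $\mathcal N_s$ for $s>\sigma$.* Take any $C^s$ realization, and consider the points
$$t=r,\qquad u=r\xi,\qquad y=r^2\eta,\qquad v=r^2\nu,$$
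with $\xi,\eta,\nu$ bounded. Put $\xi_0=1$ and $\rho=|r|$. Since $\sigma<4$, (11) gives
$$r^{-2}\sum_{i=0}^Ng_i=r\eta\xi_k-\xi_N^2+r\,c(\xi)+o(\rho^{\sigma-2}), \tag{12}$$
where the polynomial $c$ comes from the cubic Taylor terms.

Given a small $\rho>0$, put $\xi_1=\theta=\frac18\rho^{1/(2N-k)}$. Choose $r=\pm\rho$ so that $r\,c(\theta,\theta^2,\dots,\theta^N)\ge0$. Then choose $\eta=\pm\frac12$ so that $r\eta=\rho/2$.

Consider the $N$ equations
$$r^{-2}(g_i-g_0)=0\qquad(1\le i\le N)$$
in the unknowns $\nu,\xi_2,\dots,\xi_N$. As $\rho\to0$, their left sides converge in $C^1$ to a map which vanishes at $0$ and has the linear part
$$\xi_{j+1}-(N+1)\nu\quad(1\le j<N),\qquad -\sum_{j<N}\xi_{j+1}-(N+1)\nu.$$
This linear map is invertible. At $\nu=0$, $\xi_j=\theta^j$ the residual is $O(\rho)$. Hence there is a solution with $\nu=O(\rho)$ and $\xi_j=\theta^j+O(\rho)$.

At this solution $g_0=g_1=\dots=g_N$. Since $2\theta^{2N}\le\frac14\rho\theta^k$ and $\rho^2=o(\rho^{\sigma-2})$, (12) gives
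$$(N+1)r^{-2}g_0\ge\tfrac12\rho\theta^k-2\theta^{2N}-o(\rho^{\sigma-2})\ge\big(\tfrac14\, 8^{-k}-o(1)\big)\rho^{\sigma-2}>0.$$
Also $r^{-2}g_\pm\ge\frac12-o(1)$. We have found feasible points with $g_0>0$ which tend to $0$. ♦

Our last theorem covers in particular the case of linearly independent constraint gradients. There the classical condition is the strongest one for every class.

**Theorem 8**

Let $J$ be regular and let $\Lambda$ consist of a single point $\lambda$. If (C) holds, then $J\in\mathcal N_\omega$.

*Proof.*

Put $q=q_\lambda$, $I=\{i:\lambda_i>0\}$ and
$$L=\{d:Ad=0,\ \ell_i(d)=0\ \text{for } i\in I\}.$$
Then $\mathcal C\subset L$ and $q\le0$ on $\mathcal C$. By strict complementarity some $e\in\mathcal C$ has $\ell_i(e)>0$ for all $i\notin I$, so $\mathcal C$ spans $L$.

Let $L_0=\mathcal C\cap(-\mathcal C)$, and for $\xi\in L$ put $\bar q(\xi)=\sup_{e\in L_0}q(\xi+e)$. Since $q\le0$ on $L_0$, the set where $\bar q$ is finite is a subspace, on which $\bar q$ is a quadratic form. This subspace contains $\mathcal C$, where $\bar q\le0$. Thus $\bar q$ is a quadratic form on $L/L_0$.

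Let $\ell=\sum_i\ell_i$. For $d\in\mathcal C$ we have $\operatorname{dist}(d,L_0)\le C\ell(d)$. Therefore
$$q(\xi)\le\bar q(\xi)\le C\ell(d)|\xi-d|+C|\xi-d|^2\qquad(\xi\in L,\ d\in\mathcal C). \tag{13}$$

Fix $i_0\in I$. By the uniqueness of $\lambda$, the rows of $A$ and the $\ell_i$ with $i\in I\setminus\{i_0\}$ are linearly independent, and their common kernel is $L$. An analytic change of variables tangent to the identity makes the corresponding functions linear, and it leaves $q$ unchanged. We may thus assume that $B=0$, that $q_i=0$ for $i\in I\setminus\{i_0\}$, and that $\lambda_{i_0}q_{i_0}=q$.

Let $\xi$ be the orthogonal projection of $x$ on $L$. Subtract
$$\big(K\ell(\xi)|x|^2+K'|x|^4\big)/\lambda_{i_0}$$
from $\hat g_{i_0}$, and leave the other data unchanged. Suppose that a small $x\ne0$ satisfies $Ax=0$ and all $g_i(x)\ge0$. For some $\kappa>0$,
$$\kappa|x-\xi|\le\sum_{i\in I\setminus\{i_0\}}\lambda_i\ell_i(x)\le q(x)-K\ell(\xi)|x|^2-K'|x|^4.$$
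Since $q(x)\le q(\xi)+\frac\kappa2|x-\xi|$ for small $x$, we obtain
$$\tfrac\kappa2|x-\xi|\le q(\xi)-K\ell(\xi)|x|^2-K'|x|^4. \tag{14}$$

Once $x$ is small enough, (14) gives $|x-\xi|\le C|x|^2$. Hence $\ell_i(\xi)\ge-C|x|^2$ for all $i$, and Hoffman's bound gives $d\in\mathcal C$ with $|\xi-d|\le C|x|^2$. These constants do not depend on $K,K'$. By (13),
$$q(\xi)\le C_1\ell(\xi)|x|^2+C_2|x|^4.$$
For $K=C_1$ and $K'>C_2$ this contradicts (14). So $0$ is a local maximizer. ♦
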